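# Certifying the Iterative Spectral Method with a Single Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Iterative Spectral Method (ISM) approaches interpretable kernel dimension reduction by repeatedly taking the dominant eigenvectors of a small matrix $\Phi$. Wu, Miller, Chang, Sznaier and Dy showed that, for a whole family of kernels, a fixed point with a sufficient eigengap satisfies the second-order necessary conditions for optimality. Existing routes to this result compute either a matrix Hessian or the acceleration of curves on a manifold. We give a proof that needs neither. The Lagrangian equals a constant, plus a weighted sum of squares, minus a sum of scalar Taylor remainders. Both the first- and second-order conditions can be read from this identity. The proof uses only the spectral theorem and Taylor's theorem in one variable, and it does not assume that $\Phi$ has full rank. We also correct a sign in the published eigengap condition and show that the correction is necessary.

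## 1 Introduction

A low-dimensional representation is easy to interpret when each new feature is a linear combination of the original ones. Interpretable kernel dimension reduction (IKDR) chooses these combinations by maximizing a nonlinear dependence measure, usually the Hilbert–Schmidt Independence Criterion (HSIC) [4]. The resulting problem is non-convex and has an orthogonality constraint. Wu et al. [2] introduced ISM to solve it for the Gaussian kernel. Wu et al. [1, Theorem 1] then established the optimality conditions at a fixed point for the entire *ISM family* of kernels; see also [3]. This is the theorem we reprove.

Two routes to such a result are in use. The first is matrix calculus. The proof in [1] computes the gradient of the Lagrangian in one lemma. A second lemma differentiates that gradient, splits the Hessian into three terms, decomposes the direction into blocks, and expands two traces. Liu et al. [5, §2.2] proceed similarly for the Kohn–Sham energy.

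The second route is geometric. Cancès, Kemlin and Levitt [6, §2] treat any $C^2$ function of an orthogonal projector. They describe the tangent space, follow a curve of projectors, and find the relevant blocks of its acceleration by differentiating $P^2=P$ twice. This is the shortest earlier argument we know, and for $C^2$ kernels it yields the theorem once translated from projectors to bases. Liang and Zhai [7] obtain a corresponding formula from the second fundamental form of the Grassmannian.

In this paper, we rewrite the Lagrangian itself, at feasible and infeasible points alike. Straight lines can then replace curves, and the only functions we differentiate are functions of one variable.

Several ingredients are known. Squares weighted by eigenvalue differences form the classical Hessian of the Rayleigh quotient; see [8] and [6, Remark 2.5]. Liu et al. [5, Theorem 2.8] compare two feasible points by splitting their energy into a trace and a remainder. The cancellation by skew-symmetry and the final eigengap estimate appear in trace form in [1]. What we add is the application of the splitting to the Lagrangian, which removes the calculations that precede those last two steps.

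**Our Contributions.**

- We prove the first- and second-order guarantees together from one identity, for every ISM kernel and every conic combination of them, with no rank assumption.
- We deduce from the same identity that a strict eigengap inequality gives a local maximum.
- We correct the sign of the eigengap threshold and bound it explicitly, which also recovers the Gaussian theorem of [2].

## 2 A Common Form for the ISM Objective

Let $X\in\mathbb R^{n\times d}$ have rows $x_i^T$, let $\Gamma\in\mathbb R^{n\times n}$ be symmetric, and let $1\le q<d$. Writing $K_{XW}$ for the kernel matrix of the projected data, the IKDR problem is

$$
\max_{W\in\mathbb R^{d\times q}}\ F(W)=\operatorname{Tr}(\Gamma K_{XW})\qquad\text{s.t.}\quad W^TW=I. \tag{1}
$$

**Definition 1** (from [1])**.** An *ISM kernel* is a symmetric positive semi-definite kernel with entries $f\big(a(x_i,x_j)^TWW^Tb(x_i,x_j)\big)$, where $a,b$ take values in $\mathbb R^d$ and $f$ is twice differentiable.

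For such a kernel, or a conic combination of such kernels, the objective is a finite sum

$$
F(W)=\sum_s\gamma_s f_s(\beta_s(W)),\qquad \beta_s(W)=a_s^TWW^Tb_s. \tag{2}
$$

For a single kernel, $s=(i,j)$ and $\gamma_s=\Gamma_{ij}$. For a combination with weights $\mu_m$, $s=(i,j,m)$ and $\gamma_s=\mu_m\Gamma_{ij}$. We use only Eq. (2) and the twice differentiability of each $f_s$.

**The ISM Algorithm.** Put $A_s=a_sb_s^T+b_sa_s^T$ and

$$
\Phi(W)=\frac12\sum_s\gamma_s f_s'(\beta_s(W))A_s. \tag{3}
$$

One step of ISM replaces $W$ by orthonormal eigenvectors for the $q$ algebraically largest eigenvalues of $\Phi(W)$.

Throughout, $W_*$ is a fixed point, $\Phi=\Phi(W_*)$, $\beta_s^*=\beta_s(W_*)$ and $P=W_*W_*^T$. Since $\Phi$ is symmetric, the columns $u_1,\dots,u_q$ of $W_*$ extend to an orthonormal eigenbasis $u_1,\dots,u_d$, whatever the rank of $\Phi$. We denote the eigenvalues by $\lambda_1\ge\dots\ge\lambda_d$ and set $\Lambda_*=\operatorname{diag}(\lambda_1,\dots,\lambda_q)$.

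**The Optimality Conditions.** The Lagrangian for minimizing $-F$ is

$$
\mathcal L(W,\Lambda)=-F(W)+\operatorname{Tr}\big(\Lambda(W^TW-I)\big).
$$

Call $Z\in\mathbb R^{d\times q}$ *tangent* if it satisfies the linearized constraint $W_*^TZ+Z^TW_*=0$. The second-order necessary conditions [10, Theorem 12.5], as used in [1], require that at $(W_*,\Lambda_*)$

$$
\nabla_W\mathcal L=0,\qquad \nabla_\Lambda\mathcal L=0,\qquad \nabla^2_{WW}\mathcal L[Z,Z]\ge0\ \text{ for all tangent }Z. \tag{4}
$$

## 3 Obtaining the Theoretical Guarantees from One Identity

**The Eigengap Condition.** For a direction $Z$, define

$$
\begin{aligned}
c_s(Z)&=a_s^T(W_*Z^T+ZW_*^T)b_s,\\
\mathcal T(Z)&=\tfrac12\textstyle\sum_s\gamma_s f_s''(\beta_s^*)\,c_s(Z)^2,\\
\alpha(Z)&=\|(I-P)Z\|_F^2.
\end{aligned}
$$

The eigengap condition is

$$
\lambda_q-\lambda_{q+1}\ \ge\ \mathcal C:=\sup\left\{\frac{\mathcal T(Z)}{\alpha(Z)}:\ Z\text{ tangent},\ \alpha(Z)>0\right\}. \tag{5}
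$$

This is the condition of [1], with its quantifier made explicit and one sign corrected. The proof there works with $-\Phi$, and its gap $\min_i\bar\Lambda_i-\max_j\Lambda_j$ equals $\lambda_q-\lambda_{q+1}$. Its $\alpha$ is our $\alpha(Z)$, and its $\mathcal T_1$ is $-\mathcal T(Z)$, because $\operatorname{Tr}(Z^TA_sW_*)=c_s(Z)$.

That proof moves $\mathcal T_1$ across an inequality without negating it, so the threshold is printed as $\mathcal T_1/\alpha$ where $-\mathcal T_1/\alpha$ is needed. Section 4 shows that the statement is false with the printed sign.

**Theorem 1.** *For any objective of the form (2), a fixed point $W_*$ of ISM satisfies the two first-order conditions in Eq. (4), and every tangent $Z$ satisfies*

$$
\tfrac12\nabla^2_{WW}\mathcal L(W_*,\Lambda_*)[Z,Z]\ \ge\ (\lambda_q-\lambda_{q+1})\,\alpha(Z)-\mathcal T(Z). \tag{6}
$$

*If the eigengap condition (5) holds, then $W_*$ satisfies all of Eq. (4).*

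**The Identity.** Let $R$ be the error made by replacing each $f_s$ with its tangent line at $\beta_s^*$:

$$
R(W)=\sum_s\gamma_s\Big[f_s(\beta_s(W))-f_s(\beta_s^*)-f_s'(\beta_s^*)\big(\beta_s(W)-\beta_s^*\big)\Big].
$$

Then, whether or not $W=[w_1,\dots,w_q]$ is feasible,

$$
\boxed{\ \mathcal L(W,\Lambda_*)-\mathcal L(W_*,\Lambda_*)=\sum_{k=1}^d\sum_{l=1}^q(\lambda_l-\lambda_k)(u_k^Tw_l)^2-R(W).\ } \tag{7}
$$

Both terms on the right are quadratically small near $W_*$, which gives stationarity. In a tangent direction, the squares with $k\le q$ cancel in pairs, and each remaining weight is at least the eigengap. Appendix A contains the complete proof, including the derivation of Eq. (7).

**From Necessary Conditions to a Local Maximum.** Eq. (4) alone does not imply local optimality. Evaluating Eq. (7) at feasible points gives the following supplement, proved in Appendix B.

**Corollary 1.** *If $\lambda_q-\lambda_{q+1}>\mathcal C$, then $F(W)<F(W_*)$ for every feasible $W$ such that $WW^T$ is sufficiently close to $P$ and different from it.*

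**Checking the Condition.** The threshold is finite and has a computable upper bound, which we prove in Appendix C. Write $[y]_+=\max(y,0)$.

**Proposition 1.** *We have*

$$
\mathcal C\le\frac12\sum_s[\gamma_sf_s''(\beta_s^*)]_+\,\|(I-P)A_sW_*\|_F^2 .
$$

*For the Gaussian kernel $f(\beta)=e^{-\beta/(2\sigma^2)}$, with $K=K_{XW_*}$, it follows that*

$$
\mathcal C\le\frac1{8\sigma^4}\sum_{i,j}[\Gamma_{ij}]_+K_{ij}\|x_i-x_j\|^4 .
$$

The matrix used in [2] is $-2\Phi$, so the hypothesis of [2, Theorem 1] reads

$$
\lambda_q-\lambda_{q+1}\ge\frac1{2\sigma^4}\sum_{i,j}|\Gamma_{ij}|K_{ij}\|x_i-x_j\|^4 .
$$

That theorem therefore follows from Theorem 1 and Proposition 1, and a quarter of its required gap suffices.

## 4 An Example

**Setup.** Take $d=2$, $q=1$, and the polynomial kernel with $f(\beta)=\beta^2$, $a=x_i$ and $b=x_j$. For $0<r<1$, let

$$
X=\begin{bmatrix}1&r\\1&-r\\0&0\end{bmatrix},\qquad
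Y=\begin{bmatrix}1&0\\0&1\\-1&-1\end{bmatrix},\qquad \Gamma=YY^T .
$$

The columns of $Y$ are centered, so this is a supervised HSIC problem. Its objective is $F(w)=(x_1^Tw)^4+(x_2^Tw)^4$.

At $W_*=(1,0)^T$, Eq. (3) gives $\Phi=\operatorname{diag}(4,4r^2)$. Hence $W_*$ is a fixed point, $\Phi$ has full rank, and the eigengap is $4-4r^2$. Stationarity forces the multiplier to be $4$. The tangent directions are $Z=(0,z)^T$, for which $\alpha=z^2$ and $\mathcal T=8r^2z^2$. Thus $\mathcal C=8r^2$.

**Results.** Direct expansion gives

$$
\mathcal L\big((1,t)^T,4\big)=-2+(4-12r^2)t^2-2r^4t^4 .
$$

So Eq. (4) holds exactly when $4-4r^2\ge8r^2$, which is Eq. (5). The threshold is therefore sharp.

The printed threshold is $\mathcal T_1/\alpha=-8r^2$, and every $r\in(0,1)$ meets it. Since Eq. (4) fails for $r^2>1/3$, the sign correction is necessary.

## 5 Conclusion

The fixed-point guarantee for ISM follows from writing the Lagrangian in an eigenbasis of $\Phi$ and collecting the kernel's nonlinearity into scalar remainders. The argument covers the whole ISM family, allows equality in the eigengap condition, and needs neither full rank nor continuous second derivatives. When the eigengap inequality is strict, the same identity certifies a local maximum.

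## Appendix A: Proof for Theorem 1

*Proof.* By Eq. (3), $\sum_s\gamma_sf_s'(\beta_s^*)\beta_s(W)=\sum_l w_l^T\Phi w_l$. The definition of $R$ therefore gives

$$
\mathcal L(W,\Lambda_*)=\text{const}+\sum_{l=1}^q w_l^T(\lambda_lI-\Phi)w_l-R(W).
$$

The sum and $R$ both vanish at $W_*$, so the constant is $\mathcal L(W_*,\Lambda_*)$. Substituting $\lambda_lI-\Phi=\sum_k(\lambda_l-\lambda_k)u_ku_k^T$ proves Eq. (7).

Now set $W=W_*+tZ$ for any $Z=[z_1,\dots,z_q]$, and write $z_{kl}=u_k^Tz_l$. For $k\ne l$ we have $u_k^Tw_l=tz_{kl}$, and the terms with $k=l$ have weight zero. Since $\beta_s(W)-\beta_s^*=t\,c_s(Z)+O(t^2)$, Taylor's theorem for each $f_s$ gives $R(W)=t^2\mathcal T(Z)+o(t^2)$. Thus Eq. (7) becomes

$$
\mathcal L(W_*+tZ,\Lambda_*)-\mathcal L(W_*,\Lambda_*)
=t^2\Big[\sum_{k=1}^d\sum_{l=1}^q(\lambda_l-\lambda_k)z_{kl}^2-\mathcal T(Z)\Big]+o(t^2).
$$

There is no linear term, so $\nabla_W\mathcal L=0$, and the bracket equals $\frac12\nabla^2_{WW}\mathcal L[Z,Z]$. Also $\nabla_\Lambda\mathcal L=W_*^TW_*-I=0$.

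If $Z$ is tangent, then $z_{kl}=-z_{lk}$ for $k,l\le q$, so the terms $(k,l)$ and $(l,k)$ cancel. The remaining terms have $l\le q<k$. Their weights are at least $\lambda_q-\lambda_{q+1}$, and their squares $z_{kl}^2$ sum to $\alpha(Z)$. This proves Eq. (6).

When $\alpha(Z)>0$, Eq. (5) makes the right side of Eq. (6) nonnegative. When $\alpha(Z)=0$, we have $Z=W_*B$ with $B+B^T=0$, so every $c_s(Z)$ vanishes and the right side is zero. ∎

## Appendix B: Proof for Corollary 1

*Proof.* Let $W$ be feasible. Multiplying $W$ on the right by an orthogonal matrix changes neither $WW^T$ nor $F(W)$. By the polar decomposition, we may therefore assume that $M=W_*^TW$ is symmetric positive semi-definite.

Put $N=(I-P)W$, so that $W=W_*M+N$. Since $W_*^TN=0$, the direction $N$ is tangent, and

$$
\alpha(N)=\|N\|_F^2=q-\operatorname{Tr}(PWW^T)=\tfrac12\|WW^T-P\|_F^2 .
$$

Feasibility gives $I-M^2=N^TN$. The eigenvalues of $M$ thus lie in $[0,1]$, and

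$$
\|I-M\|_F\le\|I-M^2\|_F\le\|N\|_F^2 .
$$

Hence $W=W_*+N+O(\|N\|_F^2)$ and $\beta_s(W)-\beta_s^*=c_s(N)+O(\|N\|_F^2)$. By Taylor's theorem, as $N\to0$,

$$
R(W)=\mathcal T(N)+o(\|N\|_F^2)\le(\mathcal C+o(1))\|N\|_F^2 .
$$

In Eq. (7), the terms with $k\le q$ again cancel in pairs, now because $M$ is symmetric. The others sum to at least $(\lambda_q-\lambda_{q+1})\|N\|_F^2$. (This step reproves the curvature lemma of Vu and Lei [9, Lemma 4.2].) Since $\mathcal L=-F$ at feasible points,

$$
F(W_*)-F(W)\ge\big(\lambda_q-\lambda_{q+1}-\mathcal C-o(1)\big)\|N\|_F^2 ,
$$

which is positive for all sufficiently small $N\ne0$. ∎

## Appendix C: Proof for Proposition 1

*Proof.* Let $Z$ be tangent. The matrix $Z^TW_*$ is skew-symmetric and $W_*^TA_sW_*$ is symmetric, so $\operatorname{Tr}(Z^TPA_sW_*)=0$. Therefore

$$
c_s(Z)=\operatorname{Tr}(Z^TA_sW_*)=\big\langle(I-P)Z,\ (I-P)A_sW_*\big\rangle_F .
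$$

The Cauchy–Schwarz inequality gives $c_s(Z)^2\le\alpha(Z)\|(I-P)A_sW_*\|_F^2$. Dropping the negative terms of $\mathcal T(Z)$ and applying this to the others proves the first bound.

For the Gaussian kernel, $A_s=2vv^T$ with $v=x_i-x_j$, and $f''(\beta_s^*)=K_{ij}/(4\sigma^4)$. The second bound follows from

$$
\|(I-P)A_sW_*\|_F^2=4\|(I-P)v\|^2\|Pv\|^2\le\|v\|^4 . \qquad ∎
$$
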